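\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Flood}{\textsc{Flood}}

\title{Optimal Acceleration of Random Coordinate Descent\\ without a Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random coordinate descent (RCD) needs no coordination: a selected coordinate reads its own partial derivative and moves. Accelerated RCD lowers the cost from $d\kappa$ to $d\sqrt\kappa$, where $d$ is the dimension and $\kappa$ the coordinate condition number, but it relies on a global iteration counter or a common clock. We propose Self-Timed Accelerated Coordinate Descent (ST-ACD), in which a coordinate sees nothing except its own partial derivative at the moments when it is selected. We show that ST-ACD costs $\widetilde O(d\sqrt\kappa)$ on smooth strongly convex objectives that satisfy a nondegeneracy condition. The condition holds for every real-analytic objective, whatever its unknown sparsity pattern, and for generic smooth ones. The bound is tight up to logarithms. Ordinary momentum cannot attain it: every stationary linear rule, with any finite memory, needs $\Omega(d\kappa^{2/3})$ iterations on a single quadratic.
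\end{abstract}

\section{Introduction}

Random coordinate descent (RCD) is a basic method for large problems in machine learning. The task is to find
\[
x^*=\mathop{\mathrm{argmin}}_{x\in\RR^d}f(x)\,,
\]
where $f$ is $\mu$-strongly convex and $L$-smooth along each coordinate. We write $\kappa=L/\mu$ and measure cost by the number of partial derivatives evaluated. RCD reaches accuracy $\epsilon$ at cost $\widetilde O(d\kappa)$, and accelerated RCD at cost $\widetilde O(d\sqrt\kappa)$ \citep{Nes12,LS13}. Here $\widetilde O$ hides logarithmic factors, including those in $1/\epsilon$.

The two methods need different amounts of information. Suppose that each coordinate belongs to an agent that wakes up at random times, such as a node of a network or a player in a potential game. An agent can run RCD knowing only its own partial derivative. In accelerated RCD, momentum moves all coordinates at every iteration. An agent can postpone these moves until it wakes up, but it must then know how long it has slept. This takes a global counter or a common clock.

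An agent could estimate time by counting its own activations. After $t$ activations, however, two such counts differ by about $\sqrt t$, and momentum amplifies the discrepancy. This raises the following question.
\begin{center}
\emph{Can the cost $\widetilde O(d\sqrt\kappa)$ be attained with only the information that RCD uses?}
\end{center}

In this paper, we answer it affirmatively for all objectives outside a degenerate class. Our method, Self-Timed Accelerated Coordinate Descent (ST-ACD), rests on one observation. If a coordinate stands still and its partial derivative changes, then a coordinate coupled to it has moved. This single bit is enough to keep in step those coordinates that can influence each other quickly, and the others do not need to be in step. We prove three results:
\begin{itemize}[itemsep=0pt]
\item[1.] ST-ACD costs $\widetilde O(d\sqrt\kappa)$; see Theorem~\ref{thm:main}. This covers all real-analytic objectives, among them regularized least squares and logistic regression, and generic smooth objectives; see Corollary~\ref{cor:classes}. The bound does not depend on the degrees, diameter or spectral gap of the coupling graph.
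\item[2.] Up to logarithms, no local rule is cheaper, even if it is given a global counter; see Proposition~\ref{prop:all}.
\item[3.] Every stationary linear rule costs $\Omega(d\kappa^{2/3})$, even on a quadratic whose Hessian it knows; see Proposition~\ref{prop:linear}. So in the absence of a clock, ST-ACD is polynomially faster in the worst case than every constant-coefficient momentum method.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:notations} sets up the model. Section~\ref{sec:classical} recalls the accelerated proximal point method, on which the algorithm of Section~\ref{sec:algorithm} is built. The results and their limitations are stated in Section~\ref{sec:results}. The longer proofs are in the appendices.

\section{Related works}\label{sec:related}

Accelerated RCD is due to \citet{Nes12}. \citet{LS13} and \citet{FR15} avoid its full-vector operations by a change of variables that depends on the iteration number. In decentralized optimization, the accelerated method of \citet{HBM19} needs a global iteration counter as well. The closest works to ours are \citet{EHM20} and \citet{Even21}. They replace the counter by physical time, and the latter gives a continuized accelerated RCD. Their agents must still read synchronized clocks.

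Acceleration by local memory alone was proposed for gossip by \citet{CSY06}, who equip each node with a linear shift register. For two registers, \citet{LACM13} prove a speedup of the mean and give a sufficient condition for mean-square convergence. Primal-dual methods that leave inactive variables untouched attain fast rates on problems with explicit bilinear structure \citep{ACW22}, but they work with shared primal and dual variables. When a coordinate sees only its own partial derivative, we know of no published worst-case bound below the $\widetilde O(d\kappa)$ of RCD. Our class of linear rules is a coordinatewise analogue of the stationary methods of \citet{ASS16}.

We borrow several tools. That players can communicate through their actions is familiar from uncoupled dynamics \citep{HM10}. Synchronizers go back to \citet{Awe85} and use explicit messages between known neighbors. Our signals are closer to beeps and beep waves \citep{CK10,GH13}. We form clusters by the exponential shifts of \citet{MPX13}, with the gap test of \citet{EN16}. Our waiting rule and Lemma~\ref{lem:skew} are a round-based version of gradient clock synchronization \citep{LLW10,KO09}. The martingale in Lemma~\ref{lem:travel} is an exponential form of the one in \citet{Ald16}. The outer iteration is the accelerated proximal point method \citep{Gul92,LMH15}, which has been combined with RCD by \citet{Iva21}. The new step is to synchronize in the metric of random travel times. This metric controls both the speed of the signals and the range of the proximal map, which is why the coordinate condition number is preserved on every graph.

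\section{Notations and assumptions}\label{sec:notations}

We take $d\ge2$, denote the Euclidean norm by $|\cdot|$, and write $a=b\pm c$ for $|a-b|\le c$.

\begin{assum}\label{as:convex}
The function $f$ is differentiable and $\mu$-strongly convex, and
\[
|\partial_if(x+te_i)-\partial_if(x)|\le L|t|\qquad\text{for all }i,\ x,\ t\,.
\]
Its minimizer $x^*$ lies in the box $Q=[-R,R]^d$.
\end{assum}

The Lipschitz constant of the full gradient can be as large as $dL$. Indeed, all we have in general is the bound
\begin{equation}\label{eq:global}
f(x^*+h)\le\frac1d\sum_{i=1}^df(x^*+dh_ie_i)\le f(x^*)+\frac{dL}2|h|^2\,.
\end{equation}

Our second assumption says that a coupling between two coordinates is either absent or visible.

\begin{assum}\label{as:visible}
There are $r\in(0,R]$ and an undirected graph $G$ on $\{1,\dots,d\}$ such that:
\begin{itemize}[itemsep=0pt]
\item On $Q$, the derivative $\partial_if$ depends only on $x_i$ and on the coordinates adjacent to $i$.
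\item If $j$ is adjacent to $i$, then $\partial_if(x+(t-x_j)e_j)\ne\partial_if(x)$ for almost every $(x,t)\in[-r,r]^{d+1}$.
\end{itemize}
\end{assum}

The graph is unknown to the algorithm and may be disconnected. We assume no lower bound on the strength of a coupling.

\begin{definition}\label{def:local}
A \emph{local rule} starts at $x^0=0$. At each iteration an index $i$ is drawn uniformly and independently. Coordinate $i$ reads $\partial_if(x)$ at the current point and then chooses a new value of $x_i$. The choice may depend only on $i$, on the readings that this coordinate has made so far, on its private randomness, and on the parameters $d,L,\mu,R,r$, the accuracy $\epsilon$ and the failure probability $\delta$. We write $x^m$ for the point after $m$ iterations.
\end{definition}

A coordinate thus never sees $m$, a physical time, or the position or memory of another coordinate. We call the activations of a coordinate its \emph{ticks}. In the analysis only, we place the ticks on independent Poisson processes of rate one, which produces the same law for the index sequence. The word ``time'' always refers to this unobserved variable.

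\section{Classical accelerated proximal point method}\label{sec:classical}

For a center $y\in\RR^d$, define
\[
\Phi_y(x)=f(x)+\frac L2|x-y|^2\,,\qquad p(y)=\mathop{\mathrm{argmin}}_{x\in Q}\Phi_y(x)\,,\qquad q=(\kappa+1)^{-1/2}\,.
\]
Starting from $y^0=z^0=0$, the method iterates
\begin{equation}\label{eq:outer}
z^{k+1}\approx p(y^k)\,,\qquad y^{k+1}=z^{k+1}+\frac{1-q}{1+q}\,(z^{k+1}-z^k)\,.
\end{equation}
Its tolerance to errors is well known \citep{Gul92,LMH15}. We prove the form that we need in Appendix~\ref{app:outer}.

\begin{theorem}\label{thm:outer}
Under Assumption~\ref{as:convex}, if $|z^{k+1}-p(y^k)|\le\zeta$ for all $k<N$, then
\[
|z^N-x^*|\le\frac{\sqrt2}{q}\left(e^{-qN/2}\sqrt d\,R+\frac{2\zeta}q\right).
\]
\end{theorem}

The coordinate condition number of $\Phi_y$ is at most $2$. So $p(y)$ can be computed by $\widetilde O(d)$ projected RCD steps
\begin{equation}\label{eq:inner}
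x_i\leftarrow\mathrm{proj}_{[-R,R]}\left(x_i-\frac{\partial_if(x)+L(x_i-y_i)}{2L}\right).
\end{equation}
Both \eqref{eq:outer} and \eqref{eq:inner} act coordinate by coordinate. The only global decision is when to pass from one center to the next.

\section{Self-Timed Accelerated Coordinate Descent}\label{sec:algorithm}

In ST-ACD each coordinate makes that decision for itself. Let $C$ be a large absolute integer constant, and let $C_0$ be large in terms of $C$. For $\epsilon,\delta\in(0,1)$, set
\begin{gather*}
\ell=\left\lceil C_0\log\frac{2d\kappa}{\epsilon\delta}\right\rceil,\qquad N=\lceil2\ell/q\rceil\,,\\
\sigma=64C\ell^6,\qquad B=120\sigma\ell\,,\qquad K=21B\,,\qquad W=C\sigma\ell^3\,.
\end{gather*}
All quantities on the second line are polylogarithmic. A coordinate groups its own ticks into \emph{slots} of $W$ ticks.

\paragraph{Signals.} A coordinate \emph{fires} by moving to a fresh uniform point of $[-r,r]$. The subroutine $\Flood(s)$, where $s$ is an integer or $\infty$, occupies one slot. At tick $W/4$ the coordinate stores its reading. It then fires once, at the first tick $n\in(W/4,3W/4]$ at which one of the following holds:
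\begin{itemize}[itemsep=0pt]
\item its reading differs from the stored one;
\item $n=W/2+s$, which we call its scheduled \emph{launch}.
\end{itemize}
The subroutine returns $n-W/2$, or $W/4$ if there is no such tick. A coordinate that runs $\Flood(\infty)$ only passes signals on.

\paragraph{Setup and rounds.} At the beginning all tick counts are still close to each other. The coordinates use this period to form $\ell$ families of clusters, called \emph{colors}, which will limit the range of later signals. Then come $N$ rounds, each performing one step of \eqref{eq:outer}. In a round, two floods per color tell a coordinate how far it is behind the earliest member of its cluster and how far ahead of the latest. From these numbers it decides whether to wait a little. Algorithm~\ref{alg:main} gives the details.

\begin{algorithm}[htb]
\caption{\textbf{Self-Timed Accelerated Coordinate Descent} (ST-ACD), as run by coordinate $i$}\label{alg:main}
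\begin{algorithmic}
\State \textbf{Input:} $d,L,\mu,R,r,\epsilon,\delta$.
\State \textbf{Initial:} $y_i^0=z_i^0=0$. Fire at the first tick of the first slot.
\For{$c=1,\dots,\ell$} \Comment{setup}
\State 1. Draw an exponential variable $\xi_i$ of mean $120\sigma$ and set $\theta_i=\max\{B-\xi_i,0\}$.
\State 2. For $b=1,\dots,\lceil\log_2d\rceil$ and $v=0,1$, set $o_{b,v}=\min\{\Flood(s),2B\}$,
\State \quad\ where $s=\lfloor\theta_i\rfloor$ if bit $b$ of $i-1$ equals $v$, and $s=\infty$ otherwise.
\State 3. Set $\widehat\Delta_i=\min_b|o_{b,0}-o_{b,1}|$.
\State 4. Become a \emph{relay} of color $c$ if $\widehat\Delta_i\ge9\sigma$, and also a \emph{member} if $\widehat\Delta_i\ge28\sigma$.
\EndFor
\For{$k=0,\dots,N-1$} \Comment{round $k$}
\State 1. Work for one slot: apply \eqref{eq:inner} with center $y_i^k$ at the ticks in $(W/4,3W/4)$.
\State \quad\ After tick $W/2$, record $z_i^{k+1}=x_i$. At tick $3W/4$, fire and compute $y_i^{k+1}$ by \eqref{eq:outer}.
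\State 2. Spend two slots on each color $c=1,\dots,\ell$:
\State \qquad a member sets $\alpha_c=\Flood(0)$ and then $\beta_c=\Flood(2\alpha_c)$;
\State \qquad any other relay runs $\Flood(\infty)$ twice; a non-relay stands still.
\State 3. Set $\widehat D_i^-=\max_c(-\alpha_c)$ and $\widehat D_i^+=\max_c(2\alpha_c-\beta_c)$,
\State \quad\ over the colors in which $i$ is a member (both are $0$ if there are none).
\State 4. Stand still for $4\sigma$ extra ticks if, for some integer $s\ge0$,
\State \qquad $\widehat D_i^+\ge(4s+1)K$ and $\widehat D_i^-\le(4s+3)K$.
\EndFor
\State \textbf{Output:} At the last tick of the last round, move to $z_i^N$ and stay there.
\end{algorithmic}
\end{algorithm}

The number of ticks that a coordinate spends in the algorithm is at most
\[
n_*=2\ell\lceil\log_2d\rceil W+N\big((2\ell+1)W+4\sigma\big)=O(\sqrt\kappa\,\ell^{11})\,.
\]

\section{Main results}\label{sec:results}

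Section~\ref{sec:sync} shows that nearby coordinates stay in step. Section~\ref{sec:conv} derives the cost of ST-ACD from this. Section~\ref{sec:tight} gives the two lower bounds.

\subsection{Synchronization of the coordinates}\label{sec:sync}

Graph distance is not the right notion of nearness. Along a path of large cliques, with consecutive cliques completely joined, a change crosses many edges per unit time, and RCD benefits from that speed. We therefore measure distance by travel time.

A \emph{chain} from $i$ at time $t$ to $j$ is a walk $i=i_0,i_1,\dots,i_n=j$ in $G$ together with times $t=t_0<t_1<\dots<t_n$, where $t_l$ is a tick of $i_l$ for $l\ge1$. Its duration is $t_n-t$. Let $T_t(i,j)$ be the least duration of such a chain, and define
\[
\rho_{ij}=\EE\,T_0(i,j)\,.
\]
Lemma~\ref{lem:travel} shows that $\rho$ is a metric. It equals $1$ on edges and is infinite between components of $G$.

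\begin{theorem}\label{thm:sync}
Under Assumption~\ref{as:visible}, the following hold with probability at least $1-\delta/2$:
\begin{itemize}[itemsep=0pt]
\item Every coordinate finishes by time $2n_*$.
\item If $\rho_{ij}\le2B$, then $i$ and $j$ reach each tick of each slot within time $W/50$ of each other.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:sync}. The theorem allows distant coordinates to be in different rounds at the same time.

\subsection{Convergence of ST-ACD}\label{sec:conv}

\begin{theorem}\label{thm:main}
Suppose that $f$ satisfies Assumptions~\ref{as:convex} and~\ref{as:visible}. ST-ACD is a local rule whose iterates stay in $Q$. With probability at least $1-\delta$,
\[
|x^m-x^*|\le\epsilon R\qquad\text{for all}\quad m\ge4dn_*=O\left(d\sqrt\kappa\,\log^{11}\frac{2d\kappa}{\epsilon\delta}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Every tick is counted in the cost, including those spent signalling or waiting. Since the iterates are bounded, the choice $\delta=\epsilon^2/(4d)$ also gives $\EE|x^m-x^*|^2\le2\epsilon^2R^2$.

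\begin{cor}\label{cor:classes}
Assumption~\ref{as:visible} holds, with any fixed $r\in(0,R]$, in the two cases below. In both, Assumption~\ref{as:convex} alone therefore implies the conclusion of Theorem~\ref{thm:main}.
\begin{itemize}[itemsep=0pt]
\item $f$ is real-analytic.
\item $f(x)=f_0(x)+\frac\lambda2(\sum_ix_i)^2$, where $f_0$ is any continuously differentiable function and $\lambda$ avoids a countable set that depends on $f_0$.
\end{itemize}
\end{cor}

\begin{proof}
In the first case, join $i\ne j$ when $\partial_i\partial_jf\not\equiv0$. For such a pair, $\partial_if(x+(t-x_j)e_j)-\partial_if(x)$ is a nonzero analytic function of $(x,t)$, so its zero set is null. In the second case, take the complete graph. The same difference vanishes exactly when
\[
\partial_if_0(x+(t-x_j)e_j)-\partial_if_0(x)=-\lambda(t-x_j)\,.
\]
Outside the null set $\{t=x_j\}$, the solution sets for different $\lambda$ are disjoint. Only countably many of them can have positive measure.
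\end{proof}

The first case includes all quadratics and the regularized logistic, softmax and log-sum-exp objectives, with any sparsity pattern. Some common nonanalytic losses are covered too. For the squared hinge loss with nonnegative features, every example is active near the origin, so Assumption~\ref{as:visible} holds for small $r$.

The second case shows that exceptions are rare. It is not a reduction, because a local rule cannot add the coupling term itself. Our theorem does not cover objectives with couplings that vanish on part of $[-r,r]^d$ and are active elsewhere, and we do not know whether $\widetilde O(d\sqrt\kappa)$ is attainable for them.

We also assume exact readings, although a signal carries only one bit and is not hidden in remote digits. For example, take a quadratic whose nonzero off-diagonal entries have magnitude at least $h$. A firing changes a neighbor's reading by more than $\zeta$, except with probability at most $\zeta/(hr)$. We do not analyze noisy oracles. Nor have we optimized the constants or the power of the logarithm, which are too large for practical use.

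\subsection{Tightness of the bound}\label{sec:tight}

The tridiagonal example of \citet{Nes04} shows that the dependence on $d$ and $\kappa$ is optimal.

\begin{proposition}\label{prop:all}
Let $\kappa\ge2$, $\epsilon\in(0,1/2)$, $n=\lceil\frac12\sqrt\kappa\log\frac1{2\epsilon}\rceil$ and $d\ge2n$. Consider any local rule, even one that is told the iteration number, and any $m\le dn/8$. Then there is a quadratic satisfying Assumption~\ref{as:convex} on which $\PP(|x^m-x^*|>\epsilon R)\ge3/8$.
\end{proposition}

One might hope to reach the same cost by giving each coordinate a velocity that is frozen between its ticks. The next result rules this out. A local rule is \emph{stationary linear} if coordinate $i$ keeps a vector $s_i$ of any finite dimension, initially zero, and uses
\begin{equation}\label{eq:linear}
s_i\leftarrow A_is_i+b_i\,\partial_if(x)\,,\qquad x_i=c_i^\top s_i\,,
\end{equation}
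with fixed $A_i,b_i,c_i$. This includes the coordinatewise heavy-ball and Nesterov updates with constant parameters, and shift registers of any length.

\begin{proposition}\label{prop:linear}
Let $d\ge4$ and $\kappa\ge2$. There is a quadratic with $L=R=1$ and $\mu=1/\kappa$ such that every stationary linear rule with $\EE|x^m-x^*|^2\to0$ on it satisfies
\[
\EE|x^m-x^*|^2\ge\frac18|x^0-x^*|^2>0\qquad\text{for all}\quad m\le\frac{d\kappa^{2/3}}{32}\,.
\]
\end{proposition}

The coefficients may differ between coordinates and may be tuned to this quadratic. Both propositions are proved in Appendix~\ref{app:lower}.

\appendix

\section{Proof of Theorem \ref{thm:outer}}\label{app:outer}

The Moreau envelope $F(y)=\min_Q\Phi_y-f(x^*)$ is $L$-smooth and strongly convex with constant $\mu L/(\mu+L)=q^2L$. Its minimum is $F(x^*)=0$, and $p(y)=y-\nabla F(y)/L$. We use the standard potential \citep{BG19}
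\[
\mathcal L_k=F(z^k)+\frac{q^2L}2|v^k-x^*|^2\,,\qquad v^k=z^{k-1}+\frac{z^k-z^{k-1}}q\,,\qquad z^{-1}=0\,.
\]
Suppose first that step $k$ is exact. Put $g=\nabla F(y^k)$ and $w=(1-q)v^k+qy^k$. Then \eqref{eq:outer} gives $v^{k+1}=w-g/(qL)$ and $q(w-y^k)=(1-q)(y^k-z^k)$. Since $F(z^{k+1})\le F(y^k)-|g|^2/(2L)$,
\[
\mathcal L_{k+1}\le F(y^k)+(1-q)\langle g,z^k-y^k\rangle+q\langle g,x^*-y^k\rangle+\frac{q^2L}2|w-x^*|^2\le(1-q)\mathcal L_k\,.
\]
The last step uses convexity of $|\cdot|^2$ and strong convexity of $F$.

The function $\sqrt F$ is $\sqrt{L/2}$-Lipschitz, because $|\nabla F|^2\le2LF$. An error of size $\zeta$ in $z^{k+1}$ therefore changes the square root of each term of $\mathcal L_{k+1}$ by at most $\sqrt{L/2}\,\zeta$. Hence
\[
\sqrt{\mathcal L_{k+1}}\le(1-q/2)\sqrt{\mathcal L_k}+\sqrt L\,\zeta\,.
\]
We iterate this and use $\mathcal L_0\le LdR^2$ and $\mathcal L_N\ge\frac12q^2L|z^N-x^*|^2$. \qed

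\section{Proof of Theorem \ref{thm:sync}}\label{app:sync}

Let $H=\sigma^2/(16\ell)=4\ell^2W$. The setup and each round take at most $H$ ticks, and $H\le n_*$. Call a time $t$ \emph{admissible} if $t=0$, or if $t\le3n_*$ and $t$ is a tick of some coordinate. We state four lemmas, deduce the theorem, and prove the lemmas in Appendix~\ref{app:lemmas}.

\begin{lemma}[Travel times]\label{lem:travel}
The function $\rho$ is symmetric, satisfies the triangle inequality, and equals $1$ on edges. With probability at least $1-\delta/4$, for all admissible $t$ and all $i,j$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\min\{T_t(i,j),\rho_{ij}\}\le H$, then $T_t(i,j)=\rho_{ij}\pm\sigma$.
\item For $1\le n\le H$, the $n$-th tick of $i$ after $t$ occurs at time $t+n\pm\sigma$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Detection]\label{lem:detect}
Let $\omega_{j,1},\omega_{j,2},\dots$ be the independent uniform points that coordinate $j$ uses for firing. For $\mathbf n\in\mathbb N^d$, write $\omega_{\mathbf n}=(\omega_{j,n_j})_j$. Almost surely, $\partial_if(\omega_{\mathbf n})\ne\partial_if(\omega_{\mathbf n'})$ for all $i,\mathbf n,\mathbf n'$ such that $n_j\ne n'_j$ for some neighbor $j$ of $i$.
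\end{lemma}

\begin{lemma}[Clusters]\label{lem:cluster}
There is an event for the shifts $\xi_i$, of probability at least $1-\delta/4$, with the following property. If it occurs together with the events of Lemmas~\ref{lem:travel} and~\ref{lem:detect}, then the relays of each color split into clusters such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item No edge of $G$ joins two clusters of one color, and $\rho_{ij}\le2B$ within a cluster.
\item If $i,j$ are members of a cluster and $t\le2n_*$ is admissible, there is a chain from $i$ at time $t$ to $j$ that stays in the cluster and has duration at most $3B$.
\item If $\rho_{ij}\le4\sigma$, then $i$ and $j$ are members of a common cluster. This includes $i=j$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Waiting rule]\label{lem:skew}
Let $\Gamma$ be a graph on the coordinates, and write $j\sim i$ if $j=i$ or $j$ is adjacent to $i$ in $\Gamma$. Let $\bar k\le N$ and $a^0,\dots,a^{\bar k}\in\RR^d$, with $|a_i^0-a_j^0|\le2\sigma$ for all $i,j$. Suppose that for all $k<\bar k$ and all $i$,
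\[
a_i^{k+1}-a_i^k-4\sigma u_i^k\in[0,2\sigma]\,.
\]
Here $u_i^k\in\{0,1\}$ indicates that the waiting test in step 4 of a round succeeds, when applied to estimates $\widehat D_i^+,\widehat D_i^-$ that are within $20B$ of
\[
D_i^+=\max_{j\sim i}(a_j^k-a_i^k)\,,\qquad D_i^-=\max_{j\sim i}(a_i^k-a_j^k)\,.
\]
Then $|a_i^k-a_j^k|\le4K\ell$ for all $k\le\bar k$ and $j\sim i$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sync}]
Let $\mathcal E$ be the intersection of the events of the first three lemmas, so that $\PP(\mathcal E)\ge1-\delta/2$. The rest of the argument is deterministic on $\mathcal E$. Applying (b) to the setup and to each round in turn shows that every coordinate finishes by time $2n_*$. During the setup, (b) also gives the second claim.

Let $\Gamma$ join two coordinates when they are members of a common cluster. We first show that
\begin{equation}\label{eq:hops}
\rho_{ij}\le2B\quad\Longrightarrow\quad\dist_\Gamma(i,j)\le240\ell+2\,.
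\end{equation}
Take a fastest chain from $i$ at time $0$ to $j$. Its duration is at most $2B+\sigma$ by (a). We may assume that each step uses the first available tick, so that it lasts at most $2\sigma$ by (b). Cut the chain into pieces of duration between $\sigma$ and $3\sigma$, the last one possibly shorter. The ends of each piece are within $\rho$-distance $4\sigma$ by (a), so they are equal or adjacent in $\Gamma$ by (iii). There are at most $2B/\sigma+2$ pieces, which proves \eqref{eq:hops}.

Let $a_i^k$ be the time of the last tick of $i$ before its round $k$. We prove by induction on $k$ that the estimates computed in round $k$ are within $20B$ of $D_i^+$ and $D_i^-$. Suppose that this holds for all earlier rounds.

\emph{First step: the slots of round $k$ are aligned.} By (b), an earlier round $k'$ lasts $(2\ell+1)W+4\sigma u_i^{k'}\pm\sigma$ at coordinate $i$. So Lemma~\ref{lem:skew} applies to the numbers $a_i^{k'}-k'((2\ell+1)W-\sigma)$ for $k'\le k$. Write $a_i=a_i^k$. We obtain $|a_i-a_j|\le4K\ell$ for $j\sim i$. For $C$ large, \eqref{eq:hops} then gives
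\[
\rho_{ij}\le2B\quad\Longrightarrow\quad|a_i-a_j|\le4K\ell(240\ell+2)\le W/100\,.
\]
Tick $n$ of the round occurs at $i$ at time $a_i+n\pm\sigma$. This proves the second claim of the theorem for round $k$.

In particular, while $i$ is in the middle half of a slot, all its neighbors in $G$ are in the same slot. In a flood slot, $i$ and these neighbors all sit at firing points, since the work slot ends with a firing. By Assumption~\ref{as:visible} and Lemma~\ref{lem:detect}, a coordinate that has not yet fired sees a changed reading if and only if a neighbor has fired since the reading was stored.

\emph{Second step: the two floods.} Fix a cluster of color $c$ that has members. Let $a_-$ and $a_+$ be the least and greatest values of $a_j$ among them. By (i), and because non-relays stand still, no signal enters the cluster from outside. Its first firing in a slot is therefore the earliest scheduled launch.

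Suppose that all members call $\Flood(s)$ with $|s|\le W/100$. By the first step, the first firing occurs after every relay of the cluster has stored its reading. It also occurs more than $3B$ before any of them reaches tick $3W/4$. By (ii), every member then fires within time $3B$ of the first firing.

Let $n$ be the index, within the round, of the middle tick of the slot. In the first flood the earliest launch is at time $a_-+n\pm\sigma$. Member $i$ fires at time $a_i+n+\alpha_c\pm\sigma$. Hence
\[
\alpha_c=a_--a_i\pm4B\,.
\]
It follows that $|2\alpha_c|\le8K\ell+8B\le W/100$, so the same reasoning applies to the second flood. There member $j$ schedules its launch for time $2a_--a_j+n\pm(8B+\sigma)$. The earliest launch is thus at $2a_--a_++n\pm(8B+\sigma)$, and member $i$ obtains
\[
\beta_c=2a_--a_+-a_i\pm12B\,,\qquad2\alpha_c-\beta_c=a_+-a_i\pm20B\,.
\]
By (iii), every coordinate is a member in some color. Taking maxima over these colors completes the induction.
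\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\eta=Re^{-\ell}$ and $\mathcal B_i=\{j:\rho_{ij}\le4\sigma\}$. By construction, the positions always lie in $Q$ and the stored centers lie in $3Q$. The \emph{free process} with center $y$ applies \eqref{eq:inner} at every tick of every coordinate.

\begin{lemma}\label{lem:free}
Start the free process at a point of $Q$, with center $y\in3Q$. With probability at least $1-e^{-\ell}$, it is within $\eta$ of $p(y)$ from time $\sigma$ on.
\end{lemma}

\begin{proof}
We follow \citet{RT14}. Write $\Phi=\Phi_y$ and $p=p(y)$. Step \eqref{eq:inner} minimizes a quadratic upper bound on $\Phi$ along one coordinate, so $\Phi$ never increases. Averaging over the coordinate gives
\[
\EE\,\Phi(x^+)-\Phi(x)\le\frac1d\min_{w\in Q}\left\{\langle\nabla\Phi(x),w-x\rangle+L|w-x|^2\right\}\le-\frac{\Phi(x)-\Phi(p)}{2d}\,.
\]
For the second inequality, take $w=(x+p)/2$ and use $L$-strong convexity. By \eqref{eq:global}, the initial gap is at most $2d^2LR^2+8dLR^2\le10d^2LR^2$. The number of steps by time $\sigma$ is Poisson with mean $d\sigma$, so the expected gap shrinks by the factor $e^{-\sigma/2}$. The gap at $x\in Q$ is at least $\frac L2|x-p|^2$. By Markov's inequality, the failure probability is at most $20d^2e^{2\ell-\sigma/2}\le e^{-\ell}$.
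\end{proof}

\begin{lemma}\label{lem:cone}
Suppose that the event of Lemma~\ref{lem:travel} holds, and let $0\le t\le\tau\le2n_*$ with $\tau-t\le2\sigma$. Consider two processes in $Q$ that use the same ticks and agree at time $t$. Suppose that during $(t,\tau]$ every $j\in\mathcal B_i$ applies \eqref{eq:inner} at each tick, with the same $y_j$ in both processes. Then their $i$-th coordinates agree at time $\tau$.
\end{lemma}

\begin{proof}
Call a tick of $j$ at time $t'\in(t,\tau]$ relevant if $t'+T_{t'}(j,i)\le\tau$. In that case $\rho_{ij}\le3\sigma$ by (a), so $j\in\mathcal B_i$. Moreover, all ticks in $(t,t')$ of $j$ and of its neighbors are relevant as well. The update at a relevant tick thus depends only on the state at time $t$ and on earlier relevant updates. By induction, both processes make the same update at every relevant tick. All ticks of $i$ in $(t,\tau]$ are relevant.
\end{proof}

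\begin{lemma}\label{lem:local}
If $y,y'\in3Q$ agree on $\mathcal B_i$, then $|p_i(y)-p_i(y')|\le2\eta$.
\end{lemma}

\begin{proof}
Run the free processes with centers $y$ and $y'$ from the origin, using a common auxiliary family of Poisson ticks. With positive probability, the event of Lemma~\ref{lem:travel} holds for these ticks and both processes are $\eta$-accurate at time $\sigma$. On that event their $i$-th coordinates agree by Lemma~\ref{lem:cone}. This implies the claim, which is deterministic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x(t)$ be the position of ST-ACD at time $t$. Let $y(t)$ be the vector of centers stored at that time; its entries may belong to different rounds. For each integer $t\in[0,2n_*]$, start a free process from $x(t)$ with center $y(t)$, driven by the actual ticks after $t$. These ticks are independent of $x(t)$ and $y(t)$. By Lemma~\ref{lem:free}, except with probability $(2n_*+1)e^{-\ell}\le\delta/4$, each of these processes is within $\eta$ of $p(y(t))$ from time $t+\sigma$ on. We work on the intersection of this event with $\mathcal E$.

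Let $\tau$ be the time at which coordinate $i$ records $z_i^{k+1}$, and put $t=\lfloor\tau-\sigma\rfloor$. By Theorem~\ref{thm:sync} and (b), throughout $[t,\tau]$ every $j\in\mathcal B_i$ is strictly between ticks $W/4$ and $3W/4$ of the work slot of round $k$. In particular, $y(t)$ and $y^k$ agree on $\mathcal B_i$. By Lemma~\ref{lem:cone}, $z_i^{k+1}$ equals the $i$-th coordinate at time $\tau$ of the free process started at $t$. Together with Lemma~\ref{lem:local}, this gives
\[
|z_i^{k+1}-p_i(y^k)|\le|z_i^{k+1}-p_i(y(t))|+|p_i(y(t))-p_i(y^k)|\le3\eta\,.
\]
Theorem~\ref{thm:outer} now applies with $\zeta=3\sqrt d\,\eta$ and yields
\[
|z^N-x^*|\le10(\kappa+1)\sqrt d\,Re^{-\ell}\le\epsilon R\,.
\]
From time $2n_*$ on, the position is $z^N$. The number of iterations by that time is Poisson with mean $2dn_*$. It exceeds $4dn_*$ with probability at most $e^{-2dn_*/3}\le\delta/4$. The three failure probabilities sum to at most $\delta$.
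\end{proof}

\section{Proofs of Propositions \ref{prop:all} and \ref{prop:linear}}\label{app:lower}

In both proofs $L=1$, $\mu=1/\kappa\le1/2$, and $f(x)=\frac12(x-x^*)^\top\mathsf H(x-x^*)$ for a matrix $\mathsf H$ with unit diagonal.

\begin{proof}[Proof of Proposition \ref{prop:all}]
Let $\mathsf H$ be tridiagonal with off-diagonal entries $-(1-\mu)/2$, so that $\mathsf H\succeq\mu I$. Define $\vartheta>0$ by $\cosh\vartheta=1/(1-\mu)$. Then $\vartheta\le2/\sqrt\kappa$. Consider the two instances $x^*=\chi R(e^{-\vartheta(j-1)})_{j=1}^d$ with $\chi\in\{-1,1\}$. Since $(\mathsf Hx^*)_j=0$ for $1<j<d$, only $\partial_1f$ and $\partial_df$ depend on $\chi$.

Run the rule on both instances with the same randomness. The two values of $x_n^m$ agree unless the index sequence contains $1,2,\dots,n$ or $d,d-1,\dots,n$ as a subsequence. Each pattern has length at least $n$, and each iteration extends the matched prefix with probability at most $1/d$. By Markov's inequality, the two values agree with probability at least $1-2m/(dn)\ge3/4$. When they agree, one of the two runs has error at least $|x_n^*|\ge2\epsilon R$. So the two failure probabilities sum to at least $3/4$.
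\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Let $x^*=(1,1,0,\dots,0)$, and let $\mathsf H_{12}=\mathsf H_{21}=-(1-\mu)$ be the only nonzero off-diagonal entries. Coordinates $i\ge3$ stay at zero. Put $s=(s_1,s_2)$. Let $\Pi_1,\Pi_2$ be the projections onto the two blocks, and set $\Pi_i=0$ for $i\ge3$. When index $i$ is drawn, \eqref{eq:linear} reads
\[
s\leftarrow s+\Pi_i(Ms+w)\,,\qquad(Ms)_j=(A_j-I)s_j+b_j\sum_{l=1}^2\mathsf H_{jl}c_l^\top s_l\,,\qquad w=-\mu(b_1,b_2)\,.
\]

\emph{First step: a seminorm from stability.} Consider the homogeneous chain $s\leftarrow s+\Pi_iMs$. Let $e_m(s)$ be the expectation of $(c_1^\top s_1)^2+(c_2^\top s_2)^2$ after $m$ steps from $s$. The set $\mathcal W=\{s:e_m(s)\to0\}$ is a subspace. Second moments evolve by a fixed linear map, so $e_m(s)$ satisfies a linear recurrence in $m$. It therefore decays geometrically for $s\in\mathcal W$. Hence
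\[
|s|_X^2=\sum_{m\ge0}e_m(s)
\]
is a finite positive semidefinite quadratic form on $\mathcal W$. We denote its bilinear form by $\langle\cdot,\cdot\rangle_X$.

Conditioning on the first index shows that $s+\Pi_iMs\in\mathcal W$, and so $\Pi_iMs\in\mathcal W$, for all $s\in\mathcal W$. We also have $\Pi_iw\in\mathcal W$. To see this, compare two runs of the rule whose first indices are $i$ and $3$ and whose later indices coincide. Both converge to $x^*$ in mean square, and their difference is the homogeneous chain started at $\Pi_iw$.

Thus the subspace $\mathcal V=\{s:\Pi_1s,\Pi_2s\in\mathcal W\}$ of $\mathcal W$ contains $w$ and is invariant under $M,\Pi_1,\Pi_2$. On $\mathcal V$, define $|s|_P^2=|\Pi_1s|_X^2+|\Pi_2s|_X^2$, and note that $|s|_X^2\le2|s|_P^2$. By the definition of $|\cdot|_X$, we have $\EE|s+\Pi_iMs|_X^2\le|s|_X^2$. Expanding the square gives
\begin{equation}\label{eq:dissip}
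|Ms|_P^2\le-2\langle s,Ms\rangle_X\,,\qquad\text{and hence}\qquad|Ms|_P\le4|s|_P\,.
\end{equation}

\emph{Second step: the mean moves slowly.} Let $J=I+M/d$. By \eqref{eq:dissip} and $d\ge4$,
\[
|Js|_X^2\le|s|_X^2-\left(\frac1d-\frac2{d^2}\right)|Ms|_P^2\le|s|_X^2-\frac1{2d}|Ms|_P^2\,.
\]
Summing along $J^kw$ gives $\sum_k|MJ^kw|_P^2\le4d|w|_P^2$. Since $J^kw=w+d^{-1}\sum_{l<k}MJ^lw$, the Cauchy--Schwarz inequality yields $|J^kw|_P\le(1+2\sqrt{k/d})|w|_P$. The mean state of the rule is $\EE s^m=d^{-1}\sum_{k<m}J^kw$. With $t=m/d$, we obtain
\begin{equation}\label{eq:mean}
|\EE s^m|_P\le\left(t+\tfrac43t^{3/2}\right)|w|_P\,.
\end{equation}

\emph{Third step: return to the position.} By symmetry, assume $|\Pi_1w|_X\ge|\Pi_2w|_X$, so that $|w|_P\le\sqrt2|\Pi_1w|_X$. For $s\in\mathcal V$, we have $\Pi_1M\Pi_2s=\frac{1-\mu}\mu(c_2^\top s_2)\Pi_1w$. Together with \eqref{eq:dissip}, this gives
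\[
|c_2^\top s_2|\,|\Pi_1w|_X\le8\mu|s|_P\,.
\]
If $|\Pi_1w|_X>0$, we apply this to $\EE s^m$ and use \eqref{eq:mean} to get
\[
|\EE x_2^m|\le8\sqrt2\,\mu\left(t+\tfrac43t^{3/2}\right).
\]
If $|\Pi_1w|_X=0$, then $|\EE x_2^m|\le|\EE s^m|_P=0$, so the bound holds too. For $t\le\kappa^{2/3}/32$ its right-hand side is below $1/2$. Therefore $\EE|x^m-x^*|^2\ge1/4=|x^0-x^*|^2/8$.
\end{proof}

\section{Key lemmas in the proof of Theorem \ref{thm:sync}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:travel}]
The set $S_t=\{v:T_0(i,v)\le t\}$ is a Markov process in which every outside neighbor joins at rate one. By memorylessness, it has the same law as the growing ball of first-passage percolation with independent exponential vertex weights of mean one, where the weight of $i$ is not counted. So for $i\ne j$, the number $\rho_{ij}-1$ is the expected minimum, over paths from $i$ to $j$, of the total weight of the interior vertices. This is symmetric in $i,j$ and vanishes on edges. The triangle inequality follows by concatenating chains and using the strong Markov property.

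Fix $i\ne j$ in one component and put $T=T_0(i,j)$. Let $h(S)$ be the expected time to reach $j$ from the set $S$. For $j\notin S$ and an outside neighbor $v$ of $S$, set $\gamma_v=h(S)-h(S\cup\{v\})$. We have $\gamma_v\ge0$ by monotonicity. We have $\gamma_v\le1$, because the set contains $S\cup\{v\}$ after the next tick of $v$. First-step analysis gives $\sum_v\gamma_v=1$. For $|\lambda|\le1$, it follows that $\sum_v(e^{\lambda\gamma_v}-1)\le\lambda+\lambda^2$. Hence
\[
\exp\big(\lambda(\rho_{ij}-h(S_t))-(\lambda+\lambda^2)t\big)\,,
\]
stopped at $T$, is a supermartingale, and $\EE\exp(\lambda(\rho_{ij}-T)-\lambda^2T)\le1$. We apply Markov's inequality with $\lambda=2\ell/\sigma$ and with $\lambda=-2\ell/\sigma$. Except with probability $2e^{-\ell}$,
\[
|T-\rho_{ij}|\le2\ell T/\sigma+\sigma/2\,.
\]
If $\min\{T,\rho_{ij}\}\le H$, this inequality forces $T\le3H$, and its right-hand side is then at most $\sigma$. This proves (a) for one pair at time $0$. The same argument proves (b) for one $i$ and $n$, with $h$ equal to the number of ticks still to come.

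By the strong Markov property, the same bounds hold after each tick. The expected number of admissible times is $1+3dn_*$. The total failure probability is thus at most
\[
2(1+3dn_*)(d^2+dH)e^{-\ell}=O(d^3\sqrt\kappa\,\ell^{22}e^{-\ell})\,,
\]
which is at most $\delta/4$ for $C_0$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:detect}]
Let $j$ be adjacent to $i$. By Assumption~\ref{as:visible} and Fubini's theorem, for almost every choice of the other coordinates in $[-r,r]$, the law of $\partial_if$ under a uniform $x_j$ has no atoms. Fix $\mathbf n,\mathbf n'$ with $n_j\ne n_j'$, and condition on all points except $\omega_{j,n_j'}$. Then $\partial_if(\omega_{\mathbf n})$ is a constant, and $\partial_if(\omega_{\mathbf n'})$ equals it with probability zero. There are only countably many choices of $i,\mathbf n,\mathbf n'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cluster}]
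For a given color, the \emph{winner} at $i$ is the index $j$ that minimizes $B-\xi_j+\rho_{ij}$. The \emph{gap} $\Delta_i\in[0,\infty]$ is the second smallest of these numbers minus the smallest.

Given the other shifts, $j$ wins at $i$ when $\xi_j$ exceeds some threshold, and the gap is then the excess over that threshold. By memorylessness,
\[
\PP(\Delta_i<44\sigma)\le1-e^{-44/120}<1/e\,.
\]
So, except with probability $d(\ell+1)e^{-\ell}\le\delta/4$, all shifts are at most $B$ and every $i$ has $\Delta_i\ge44\sigma$ in some color. This is the event in the statement. On it, $\theta_j=B-\xi_j\in[0,B]$.

\emph{First step: the setup measures the gaps.} By (b), tick $n$ of the setup occurs at time $n\pm\sigma$ at every coordinate. So in each flood all readings are stored before the first launch. By Lemma~\ref{lem:detect}, a coordinate that has not yet fired sees a change exactly when a neighbor has fired.

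Let $A$ be the set of coordinates that schedule a launch in this flood, and let $m_A(i)=\min_{j\in A}(\theta_j+\rho_{ij})$. Every firing is the end of a chain that starts at a launch. By (a) and (b), if $i$ fires, it returns at least $m_A(i)-4\sigma$. Conversely, suppose $m_A(i)\le2B$. A fastest chain to $i$ from the scheduled launch of the minimizing $j$ ends before any coordinate reaches tick $3W/4$. Each coordinate on the chain fires no later than its time in the chain, so $i$ returns at most $m_A(i)+4\sigma$. In all cases, the recorded value is $\min\{m_A(i),2B\}\pm4\sigma$.

For each bit $b$, one of the two sets $A$ contains the winner at $i$, whose value is at most $\theta_i\le B$. The value of the other set is larger by at least $\Delta_i$. Equality holds for a bit that separates the winner from the runner-up. Therefore
\begin{equation}\label{eq:gap}
\min\{\Delta_i,B\}-8\sigma\le\widehat\Delta_i\le\Delta_i+8\sigma\,.
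\end{equation}

\emph{Second step: the three properties.} Define a cluster to be the set of relays of one color that have a given winner. By the triangle inequality, if $\Delta_i>2\rho_{ij}$, then $j$ has the same winner as $i$, and $\Delta_j\ge\Delta_i-2\rho_{ij}$.

By \eqref{eq:gap}, a relay has $\Delta_i\ge\sigma>2$, so its neighbors share its winner $w$. Also $\rho_{iw}\le\theta_i-\theta_w\le B$. This proves (i).

For (iii), choose a color with $\Delta_i\ge44\sigma$. Every $j$ with $\rho_{ij}\le4\sigma$ has the same winner as $i$ and has $\Delta_j\ge36\sigma$. By \eqref{eq:gap}, it is a member.

For (ii), let $i$ be a member with winner $w$, so that $\Delta_i\ge20\sigma$. Consider a fastest chain from $i$ to $w$, or from $w$ to $i$, that starts at an admissible time no later than $2n_*+2B$. Its duration is at most $\rho_{iw}+\sigma\le B+\sigma$. Let $v$ lie on it. Applying (a) to the parts before and after $v$ gives $\rho_{iv}+\rho_{vw}\le\rho_{iw}+3\sigma$. For every $w'\ne w$, it follows that
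\[
\theta_{w'}+\rho_{vw'}\ge\theta_{w'}+\rho_{iw'}-\rho_{iv}\ge\theta_w+\rho_{iw}+20\sigma-\rho_{iv}\ge\theta_w+\rho_{vw}+17\sigma\,.
\]
So $v$ has winner $w$, and it is a relay by \eqref{eq:gap}. The chain therefore stays in the cluster. For two members $i,j$, we concatenate such chains from $i$ to $w$ and from $w$ to $j$. The total duration is at most $2B+2\sigma\le3B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:skew}]
We may assume that $\Gamma$ is connected. Each $a_i^k$ is nondecreasing in $k$. Since $4\sigma+20B<K$, the waiting test has the following consequences for every integer $s\ge1$:
\begin{align}
D_j^-\ge4sK-4\sigma\ \text{ and }\ D_j^+\le4sK+4\sigma&\quad\Longrightarrow\quad u_j=0\,,\label{eq:go}\\
D_j^+\ge(4s+2)K-4\sigma\ \text{ and }\ D_j^-\le(4s+2)K+4\sigma&\quad\Longrightarrow\quad u_j=1\,.\label{eq:wait}
\end{align}
In \eqref{eq:go}, the first inequality of the test fails at all levels $s'\ge s$, and the second fails at all levels $s'<s$. In \eqref{eq:wait}, the test succeeds at level $s$.

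Define the envelopes
\[
U_s^k(i)=\max_j\{a_j^k-4sK\,\dist_\Gamma(i,j)\}\,,\qquad V_s^k(i)=\min_j\{a_j^k+(4s+2)K\,\dist_\Gamma(i,j)\}\,.
\]
Suppose that the term of some $j\ne i$ is within $4\sigma$ of the maximum $U_s^k(i)$. Comparing $j$ with a neighbor closer to $i$ gives $D_j^-\ge4sK-4\sigma$. Comparing it with an arbitrary neighbor gives $D_j^+\le4sK+4\sigma$. So $u_j^k=0$ by \eqref{eq:go}, and the term grows by at most $2\sigma$. A term that is more than $4\sigma$ below the maximum grows by at most $6\sigma$. Thus $U_s^{k+1}(i)\le\max\{U_s^k(i)+2\sigma,a_i^{k+1}\}$. Iterating, for $k+n\le\bar k$,
\begin{equation}\label{eq:upper}
U_s^{k+n}(i)\le\max\{U_s^k(i),a_i^{k+n}\}+2\sigma n\,.
\end{equation}

In the same way, if the term of $j\ne i$ is within $4\sigma$ of the minimum $V_s^k(i)$, then $j$ satisfies the hypothesis of \eqref{eq:wait}. Its term grows by at least $4\sigma$. No term decreases, so $V_s^{k+1}(i)\ge\min\{V_s^k(i)+4\sigma,a_i^{k+1}\}$, and
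\begin{equation}\label{eq:lower}
V_s^{k+n}(i)\ge\min\{V_s^k(i)+4\sigma n,\ a_i^k\}\,.
\end{equation}

Let $g_1=N$ and $g_{s+1}=\lceil g_s/2\rceil$. We claim that
\begin{equation}\label{eq:levels}
U_s^k(i)-a_i^k\le2\sigma g_s\qquad\text{for all }i,\ k\le\bar k,\ s\ge1\,.
\end{equation}
The initial condition gives $U_s^0(i)=a_i^0$. So \eqref{eq:upper} proves \eqref{eq:levels} whenever $k\le g_s$, and in particular for $s=1$.

Suppose that \eqref{eq:levels} holds at level $s$, and put $n=g_{s+1}$. Then
\[
a_i^k-V_s^k(i)\le\max_j\{U_s^k(j)-a_j^k\}\le4\sigma n\,.
\]
By \eqref{eq:lower}, $a_j^{k+n}\ge a_i^k-(4s+2)K\,\dist_\Gamma(i,j)$ for all $i,j$. Maximizing over $i$ gives $a_j^{k+n}\ge U_{s+1}^k(j)$. Now \eqref{eq:upper} yields $U_{s+1}^{k+n}(j)\le a_j^{k+n}+2\sigma n$. This covers the rounds from $n$ on, and the earlier rounds were covered above. So \eqref{eq:levels} holds at level $s+1$.

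For $s=1+\lceil\log_2N\rceil$ we have $g_s=1$, and $s<\ell$ when $C_0$ is large. For $j\sim i$, \eqref{eq:levels} then gives $a_j^k-a_i^k\le4sK+2\sigma\le4K\ell$.
\end{proof}

\end{document}
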